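# The Price of Losing Hidden Quasiconcavity in Ratio Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden quasiconcavity explains why policy gradient methods can globally maximize the Omega ratio. We determine the cost of sequential ratio problems that lack it. To every smooth algebraic function of finitely many long-run average rewards with nonvanishing gradient we attach an integer $q$, its quasiconcavity defect, and show that the time needed to find an $\varepsilon$-optimal policy scales as $\varepsilon^{-q/2}$. Our algorithm attains this rate, up to logarithms, whenever the optimum stays away from a lower-dimensional exceptional set. That set is empty for the standard ratios. No smaller exponent is possible under the strong exponential time hypothesis, and the bound is unconditional for methods that only call an MDP solver. The exact problem is polynomial for quasiconcave objectives and NP-complete for all others. The Sharpe and Sortino ratios have exponent $1/2$, and a sum of $d$ Omega ratios has exponent $(d-1)/2$.**

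***Index Terms*—Markov decision processes, ratio optimization, quasiconcave programming, computational complexity**

## I. Introduction

Many sequential decision problems are judged by a ratio of long-run averages, such as return per unit of risk or throughput per unit of power. Suttle, Koppel and Liu [1] model these as *Markov ratio optimization processes* (MROPs). They observe that the Omega ratio is quasiconcave in the occupancy measure, and use this *hidden quasiconcavity* to obtain a global guarantee for an actor-critic method. Their motivating examples also include the Sharpe and Sortino ratios, which are not quasiconcave, and they close by pointing to a wider class of MROPs. This raises two questions. Which MROPs can be solved efficiently, and how expensive are the rest?

We address both questions for smooth objectives of a fixed number of averages. First, we measure the failure of quasiconcavity by an integer $q$, the largest number of directions in which a level set bends the wrong way. Next, we give an algorithm that reaches accuracy $\varepsilon$ by solving about $\varepsilon^{-q/2}$ ordinary Markov decision processes (MDPs). Our main contribution is a matching lower bound for *every* such objective. It rests on an MDP of size polylogarithmic in $1/\varepsilon$ whose achievable averages follow a prescribed curved surface to accuracy $\varepsilon$. In particular, hidden quasiconcavity is necessary as well as sufficient for polynomial-time solvability, unless P = NP.

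### A. Related Work

Global guarantees for policy gradient methods are available for concave utilities [2] and for several quasiconcave ratios [1], [3]. Steady-state Sharpe and mean-variance problems go back to [4], [5]. For the latter, [6] proves membership in NP and gives an approximation algorithm. For the former, [7] gives a globally convergent policy iteration. The NP-hardness result in [8] concerns the variance of a cumulative reward, which is not a function of the occupancy measure.

Over general polytopes, NP-hardness is known for particular objectives, including quadratics with one negative eigenvalue [9] and products of two linear functions [10]. These reductions use arbitrary linear constraints, which an MDP does not provide. Vavasis [11] minimizes a quadratic with $q$ negative eigenvalues at cost proportional to $\varepsilon^{-q/2}$. Approximation schemes for sums of ratios and other low-rank functions use grids of mesh $\varepsilon$ [12], [13]. We know of no earlier classification of this kind, or of a matching lower bound on the running-time exponent for these problems.

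Our upper bound combines the $\sqrt\varepsilon$ grid of [11] with the ellipsoid method [14] and a partial Legendre transform. The pseudo-mean in [7] and the quadratic transform in [15] are relatives of this transform. The oracle lower bound is a cap-packing argument in the tradition of [16]. Encoding a hard problem in digits along a parabola goes back to [9], [10]. Our construction does so inside an MDP, for any curved surface, and with asymptotically no wasted precision. Its transition probabilities are the weights of B-spline subdivision [17].

## II. Problem Formulation

### A. Markov Decision Processes

Let $(\mathcal S,\mathcal A,p)$ be a finite controlled Markov chain that is ergodic under every stationary policy. Let $r:\mathcal S\times\mathcal A\to\mathbb Q^k$ be a vector of rewards. All data are rational, with total bit size $N$. A policy $\pi$ with occupancy measure $\lambda_\pi$ earns

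$$J(\pi)=\sum_{s,a}\lambda_\pi(s,a)\,r(s,a).$$

The set $\mathcal P$ of all vectors $J(\pi)$ is a polytope whose vertices come from deterministic policies. Any mixture of occupancy measures is the occupancy measure of a stationary policy [18, Sec. 8.8].

An *MDP solve* takes $w\in\mathbb Q^k$ and returns a policy maximizing $\langle w,J(\pi)\rangle$, together with its occupancy measure. Linear programming does this in polynomial time.

### B. Smooth Ratio Objectives

We maximize $F(J(\pi))$ for a fixed function $F$. For example, the Omega ratio is $F(x)=x_1/x_2$, where the two rewards are the gain and the shortfall relative to a target.

**Assumption 1.** The function $F$ is $C^\infty$ on an open convex set $\mathcal O\subset\mathbb R^k$, its gradient never vanishes, and its graph is semialgebraic over $\mathbb Q$.

Assumption 1 is in force throughout. By quantifier elimination, any fixed first-order statement about $F$ can be tested at rational arguments in polynomial time. Bounded quantities defined by such statements can therefore be approximated by bisection.

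Let $\mathcal K\subset\mathcal O$ be compact. An MDP is a *$\mathcal K$-instance* if $\mathcal P\subset\mathcal O$ and $F^*=\max_{\mathcal P}F$ is attained in $\mathcal K$. This plays the role of keeping denominators away from zero. A policy is *$\varepsilon$-optimal* if $F(J(\pi))\ge F^*-\varepsilon$. We take $\varepsilon<1$, write $|\cdot|$ for the Euclidean norm, and let constants depend on $F$ and $\mathcal K$.

### C. Quasiconcavity Defect

**Definition 1.** Restrict the quadratic form $\nabla^2F(x)$ to the hyperplane $\nabla F(x)^\perp$. Let $q(x)$ and $q_0(x)$ be its numbers of positive and zero eigenvalues. The *quasiconcavity defect* of $F$ is $q=\max_{x\in\mathcal O}q(x)$.

We have $q=0$ exactly when $F$ is quasiconcave. Indeed, a positive direction $e$ at $x$ gives $F(x\pm te)>F(x)$ for small $t$, which violates quasiconcavity. The converse, for a nonvanishing gradient, is Crouzeix's theorem [19].

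**Definition 2.** A point $x$ is *regular* if $q(\cdot)$ is constant near $x$, or if $q(x)+q_0(x)\le q$.

The function $q(\cdot)$ is lower semicontinuous and takes finitely many values, so it is locally constant on a dense open set. The irregular points thus form a semialgebraic set of dimension less than $k$. There are none if $q(\cdot)$ is constant or $q=k-1$, and hence none if $k=2$.

## III. Algorithm

### A. Convex Covering

We first describe the level sets locally. Near any $x_0\in\mathcal O$, choose rational linear coordinates $x=(y,z)\in\mathbb R^{k-1}\times\mathbb R$ with $1/L\le-\partial_zF\le L$ for some integer $L$. For $c$ near $F(x_0)$, the implicit function theorem writes $\{F=c\}$ as a smooth graph $z=f_c(y)$. On a small box,

$$F(y,z)-c=\theta\,\bigl(f_c(y)-z\bigr)\quad\text{for some }\theta\in[1/L,L]. \tag{1}$$

Differentiating $F(y,f_c(y))=c$ twice shows that $\nabla^2f_c(y)$ has the same inertia as the form in Definition 1 at $(y,f_c(y))$.

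**Lemma 1.** Suppose every point of $\mathcal K$ is regular. Given rational $c$ and $\varepsilon$, one can list $O(\varepsilon^{-q/2})$ compact convex sets $C_i$ such that

$$\{x\in\mathcal K:F(x)\ge c+\varepsilon\}\subset\bigcup_iC_i\subset\{F\ge c\}. \tag{2}$$

They lie in a fixed compact subset of $\mathcal O$. Each is defined by one of finitely many first-order formulas, whose parameters are $c$ and numbers with $O(1+\log(1/\varepsilon))$ bits.

*Proof.* Fix $x_0\in\mathcal K$. We will find a rational box $B$ around $x_0$, an interval $I\supset F(B)$, a box $T\subset\mathbb R^j$ with $j\le q$, and concave functions $g_{c,t}(y)$ with the following property. For every $(y,z)\in B$ and $c\in I$ there is $t^*\in T$ with

$$0\le f_c(y)-g_{c,t}(y)\le O(|t-t^*|^2)\quad\text{for all }t\in T. \tag{3}$$

Write $y=(u,v)$ with $u\in\mathbb R^j$. The conditions on coordinates below are open, so rational coordinates can meet them.

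*Case 1: $j=q(x_0)+q_0(x_0)\le q$.* Choose coordinates in which $\nabla^2_{vv}f_c\prec0$ near $x_0$. For a large constant $\Lambda$, the function $g_{c,t}=f_c-\Lambda|u-t|^2$ is concave on a small box. Then (3) holds with $t^*=u$.

*Case 2: $q(\cdot)=j$ near $x_0$.* Choose coordinates and a box $U\times V$ on which $\nabla^2_{uu}f_c\succeq\sigma I$ with $\sigma>0$. Put

$$g_{c,t}(u,v)=\langle t,u\rangle+\min_{u'\in U}\bigl[f_c(u',v)-\langle t,u'\rangle\bigr].$$

Take $T$ to be a small box around the value of $\nabla_uf_c$ at $x_0$. After shrinking $V$ and $I$, the minimizer is interior to $U$. The Hessian of $g_{c,t}$ in $v$ is then the Schur complement $f_{vv}-f_{vu}f_{uu}^{-1}f_{uv}$ at the minimizer. The block $f_{uu}$ already accounts for all $j$ positive eigenvalues of $\nabla^2f_c$, so the Schur complement has none. Hence $g_{c,t}$ is concave.

Strong convexity gives $0\le f_c-g_{c,t}\le|t-\nabla_uf_c|^2/(2\sigma)$. This is (3) with $t^*=\nabla_uf_c$, which lies in $T$ when $B$ and $I$ are small enough.

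For $c\in I$, list the sets $\{(y,z)\in B:z\le g_{c,t}(y)\}$, where $t$ ranges over a grid in $T$ whose mesh is a small multiple of $\sqrt\varepsilon$. They lie in $\{F\ge c\}$. A point of $B$ with $F\ge c+\varepsilon$ has $z\le f_c(y)-\varepsilon/L$ by (1), so (3) places it in one of them. If $c$ is below $I$, list $B$ itself. If $c$ is above $I$, list nothing. Finitely many boxes $B$ cover $\mathcal K$. ∎

### B. Level Search

The algorithm bisects on the level $c$, starting from a rational interval containing $[\min_{\mathcal K}F-1,\max_{\mathcal K}F+1]$. At each level it applies the following test to every nonempty set $C$ from Lemma 1. Here $\tau$ is a small constant multiple of $\varepsilon$, and $R\ge2$ bounds the distance between any point of $\mathcal P$ and any point within distance $1$ of $C$.

Run the central-cut ellipsoid method [14, Sec. 3.2] from the ball $\{|w|\le2\}$. A center outside this ball is cut off by a halfspace containing the ball. At any other center $w$:

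1. Obtain a maximizer $x$ of $\langle w,\cdot\rangle$ on $\mathcal P$ by one MDP solve.
2. Compute a rational point $x'$ within distance $\tau$ of a minimizer of $\langle w,\cdot\rangle$ on $C$.
3. If $\langle w,x-x'\rangle<-2\tau$, reject $C$. If $x=x'$, return the policy found in step 1. Otherwise keep the halfspace $\{w':\langle w'-w,x-x'\rangle\le0\}$.

Stop when the ellipsoid has less volume than a ball of radius $\tau/R$. Use linear programming to find convex weights $\alpha_i$ minimizing $\|\sum_i\alpha_i(x_i-x_i')\|_\infty$. Return the policy obtained by mixing the corresponding occupancy measures with these weights.

If some test returns a policy, $c$ becomes the lower end of the search interval. Otherwise it becomes the upper end. When the interval is shorter than $\varepsilon$, output a policy returned at its lower end.

## IV. Theoretical Results

### A. Upper Bound

**Theorem 1.** Suppose every point of $\mathcal K$ is regular. On any $\mathcal K$-instance, the algorithm returns a $3\varepsilon$-optimal policy. It uses $O(\varepsilon^{-q/2}\log^2(R/\varepsilon))$ MDP solves and time

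$$\varepsilon^{-q/2}\operatorname{poly}\bigl(N,\log(1/\varepsilon)\bigr).$$

*Proof.* Each test takes $O(\log(R/\tau))$ steps. A rejection implies $\max_{\mathcal P}\langle w,\cdot\rangle<\min_C\langle w,\cdot\rangle$, so $\mathcal P\cap C=\emptyset$.

Suppose a test reaches the volume limit. We claim that the convex hull of the vectors $x_i-x_i'$ comes within $3\tau$ of the origin. Otherwise some unit vector $w^*$ satisfies $\langle w^*,x_i-x_i'\rangle<-3\tau$ for all $i$. Every $w'$ within $\tau/R$ of $w^*$ then has $\langle w',x_i-x_i'\rangle<-2\tau$ and survives all cuts. This contradicts the volume limit.

A returned policy therefore has $J(\pi)$ within $O(\tau)$ of $C$. By (2) and the choice of $\tau$, it satisfies $F(J(\pi))\ge c-\varepsilon$. If all sets are rejected, (2) gives $F^*<c+\varepsilon$. In particular, the initial lower end returns a policy. Applying the two inequalities at the ends of the final interval proves $3\varepsilon$-optimality. There are $O(\log(2/\varepsilon))$ levels and $O(\varepsilon^{-q/2})$ tests per level. ∎

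If $\mathcal K$ contains irregular points, Case 1 of Lemma 1 still applies with some $j\le k-1$. Theorem 1 then holds with $k-1$ in place of $q$.

### B. Lower Bound on MDP Solves

The algorithm needs only the vectors $J(\pi)$ returned by its solves to compute its mixing weights and their value. Among such methods it is optimal up to logarithms. Bit sizes play no role in the next statement, so we allow real rewards.

**Theorem 2.** Suppose $q\ge1$ and $q(x_0)=q$ at an interior point $x_0$ of $\mathcal K$. Consider a randomized algorithm that sees an instance only through the vectors returned by MDP solves. If it estimates $F^*$ within $\varepsilon$ with probability $2/3$ on every $\mathcal K$-instance, it makes $\Omega(\varepsilon^{-q/2})$ solves.

*Proof.* Take coordinates $(u,v,z)$ near $x_0$ such that $f=f_c(\cdot,v_0)$ is $\sigma$-strongly convex on a small cube in $\mathbb R^q$. Let $T$ be a grid in this cube with mesh $h=(24L\varepsilon/\sigma)^{1/2}$. Let $T'\supset T$ consist of all midpoints of pairs from $T$. Define

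$$\mathcal P_0=\operatorname{conv}\{(t,v_0,f(t)+3L\varepsilon):t\in T'\}.$$

For $t\in T$, let $\mathcal P_t$ be the convex hull of $\mathcal P_0$ and $x_t=(t,v_0,f(t))$. All these polytopes come from one-state MDPs. By (1), $F^*\le c-3\varepsilon$ for $\mathcal P_0$, whereas $F^*\ge c$ for $\mathcal P_t$.

On $\mathcal P_t$, let the solver answer as it would on $\mathcal P_0$ unless $x_t$ is strictly better. For a given $w$, this exception occurs for at most one $t$. Indeed, it forces the $z$-component of $w$ to be negative. For $t\ne t'$, the midpoint of $x_t$ and $x_{t'}$ has height at least $f((t+t')/2)+\sigma h^2/8$. It is therefore no better than the point of $\mathcal P_0$ listed for $(t+t')/2$.

Thus $n$ solves distinguish $\mathcal P_0$ from a uniformly random $\mathcal P_t$ with advantage at most $n/|T|$. Hence $n\ge|T|/3=\Omega(\varepsilon^{-q/2})$. ∎

### C. An MDP That Follows a Curved Surface

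The instances above have about $\varepsilon^{-q/2}$ actions, so they say nothing about algorithms that can read the MDP. We now hide a satisfiability problem in a small MDP.

The idea is to have the controller spell out a point $x\in\mathbb R^q$, starting from its least significant digits. The state remembers only a few digits at a time. Forgotten digits are passed upward by random rounding, arranged so that polynomials of $x$ can be recovered in expectation. Convexity then punishes a controller that is not consistent about which point it is spelling.

Fix integers $D\ge2$ and $\beta\ge1$, and treat them as constants. For an integer $\ell\ge1$, put

$$G=D+2,\qquad b=2G\,2^\beta,\qquad h_i=b^{\,i-\ell}\quad(0\le i\le\ell).$$

Given $x\in h_i\mathbb Z^q$, define a random vector $\xi$ with independent coordinates. To draw $\xi_j$, choose a tuple in $\{0,\dots,b-1\}^{D+1}$ uniformly among those whose sum is congruent to $-x_j/h_i$ modulo $b$. Let $\xi_j$ be its sum. Then $x+h_i\xi\in h_{i+1}\mathbb Z^q$.

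Iterating from $X_0=x\in h_0\mathbb Z^q$ gives the *rounding path* $X_0,\dots,X_\ell$ of $x$. Summing the increments shows that

$$X_i-x\in[0,(D+1)h_i]^q. \tag{4}$$

Let $\bar\xi$ be drawn like $\xi$ but without the congruence condition. On polynomials $\chi$ of degree at most $D$, define $(A_i\chi)(x)=\mathbb E\chi(x+h_i\bar\xi)$. These operators commute, and they are invertible because $A_i-I$ lowers degree. Write

$$\chi_i=(A_0\cdots A_{i-1})^{-1}\chi,\qquad\chi_0=\chi.$$

Call a polynomial $\varphi$ of degree at most $D$ *nearly quadratic* on a convex set $Q$ if, throughout $Q$, we have $\frac32I\preceq\nabla^2\varphi\preceq\frac52I$ and all partial derivatives of order at least three are bounded by $1$ in absolute value.

**Lemma 2.**

1. Along any rounding path, $\chi_i(X_i)$ is a martingale.
2. There is a constant $C_0=C_0(q,D)$ with the following property. Let $\varphi$ be nearly quadratic on $Q$, let $m\in Q$, and set
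$$\psi(x)=\varphi(x)-\varphi(m)-\langle\nabla\varphi(m),x-m\rangle.$$
Then for all $x\in Q$ and $0\le i\le\ell$,
$$\tfrac12|x-m|^2-C_0h_i^2\le\psi_i(x)\le\tfrac32|x-m|^2+C_0h_i^2. \tag{5}$$

*Proof.* Under the congruence condition, any $D$ of the $D+1$ entries of a tuple are still independent and uniform. So $\xi$ and $\bar\xi$ have the same moments up to degree $D$. Therefore

$$\mathbb E[\chi_{i+1}(X_{i+1})\mid X_i]=(A_i\chi_{i+1})(X_i)=\chi_i(X_i).$$

For the second claim, $A_0\cdots A_{i-1}$ averages over shifts in $[0,(D+1)h_i]^q$. By Taylor's formula it has the form

$$I+\sum_{1\le|\alpha|\le D}c_\alpha h_i^{|\alpha|}\partial^\alpha,$$

with coefficients bounded in terms of $q$ and $D$. Its inverse is a terminating Neumann series and has the same form. On $Q$ we have $|\nabla\psi(x)|\le\frac52|x-m|$, and all higher partial derivatives are bounded by $\frac52$. Since $h_i\le1$,

$$|\psi_i(x)-\psi(x)|\le O\bigl(h_i|x-m|+h_i^2\bigr)\le\tfrac14|x-m|^2+C_0h_i^2.$$

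Combining this with $\frac34|x-m|^2\le\psi(x)\le\frac54|x-m|^2$ gives (5). ∎

Fix a multiple $\rho$ of $b$ with $\rho\ge10b\max(G\sqrt q,\sqrt{C_0})$, so that

$$|h_i\xi|\le0.1\rho h_i,\qquad C_0h_{i+1}^2\le0.01\rho^2h_i^2. \tag{6}$$

Let $\varphi$ be a rational polynomial that is nearly quadratic on $Q=[-10\rho,10\rho]^q$. A *class of level $i$* is a coset of $5\rho h_i\mathbb Z^q$ in $h_i\mathbb Z^q$. There are $(5\rho)^q$ classes at each level. All points of a class give the same law for $\xi$.

Take a CNF formula with $M$ clauses and at most $q\ell\beta$ variables. Split the variables into blocks of at most $\beta$, indexed by $(i,j)$ with $0\le i<\ell$ and $1\le j\le q$. Identify an assignment to a block with an integer $0\le e<2^\beta$. A class of level $i$ *reads $e$* in coordinate $j$ if its points satisfy

$$(x_j/h_i)\bmod b\in\{2Ge,\dots,2Ge+G-1\}.$$

A literal in block $(i,j)$ *passes* on such a class if the class reads, in coordinate $j$, an assignment making the literal true. Otherwise it *fails*.

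By (4), the rounding path of $x$ satisfies

$$X_{i,j}/h_i\in\lfloor x_j/h_i\rfloor+\{0,\dots,G-1\}. \tag{7}$$

Consecutive reading ranges are separated by $G$ unused residues. Hence all rounding paths of a given $x$ together read at most one assignment for each block.

The MDP repeats the following episode, with rewards in $\mathbb R^q\times\mathbb R$.

1. A clause is drawn uniformly at random.
2. The controller selects one of its literals and a class $a_0$ of level $0$.
3. For $i=0,\dots,\ell-1$, the vector $\xi$ is drawn from the law attached to $a_i$. The controller then selects a class $a_{i+1}\subset a_i+h_i\xi$ of level $i+1$.

If the literal lies in block $(i,j)$ and fails on $a_i$, the reward $(0,h_0^2)$ is paid when $a_i$ is selected. When $a_\ell$ is selected, the reward is $(\mathrm{id}_\ell(X),\varphi_\ell(X))$. Here $X$ is the point of $a_\ell$ in $[0,5\rho)^q$, and $\mathrm{id}(x)=x$. All other rewards are zero.

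During step 3, the state holds only the literal, the index $i$, and the set $a_i+h_i\xi$. The MDP thus has size polynomial in $\ell$, the formula, and the bit size of $\varphi$. Every episode lasts $H=\ell+2$ steps.

**Lemma 3.** Let $(m,y)$ denote a policy's expected total reward in one episode. Then $m\in[-G,5\rho]^q$. If the formula is satisfiable, some stationary policy has $y=\varphi(m)$. If it is unsatisfiable, every policy has

$$y\ge\varphi(m)+\frac{h_0^2}{6M}.$$

*Proof.* The vector $\mathrm{id}_\ell(X)$ equals $X$ minus a constant in $[0,G]^q$. This gives the range of $m$.

*Satisfiable case.* Let $(e_{ij})$ be a satisfying assignment and set $x_j=\sum_i2Ge_{ij}h_i\in[0,1)$. The controller selects a true literal and then the classes of the rounding path of $x$. This policy is stationary, because $X_{i+1}$ is the only point of $a_i+h_i\xi$ allowed by (4). The literal passes by (7), and $X=X_\ell$. Lemma 2 gives $(m,y)=(x,\varphi(x))$.

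*Unsatisfiable case.* Fix a policy, and define $\psi$ from its vector $m$ as in Lemma 2. By linearity,

$$y-\varphi(m)=\mathbb E\,Z,\qquad Z=\psi_\ell(X)+h_0^2\,\mathbf 1\{\text{the literal fails}\}. \tag{8}$$

Call a class $a$ of level $i$ *near* if it contains a point $x$ with $|x-m|\le\rho h_i$. This point is unique and lies in $Q$. Otherwise call $a$ *far*. Define

$$V_i(a)=\begin{cases}\psi_i(x),&a\text{ near, with near point }x,\\ \rho^2h_i^2/4,&a\text{ far}.\end{cases}$$

We show that $V_i(a_i)$ is a submartingale, whatever the controller does. All numerical bounds below follow from (5) and (6).

Suppose $a_i$ is far. Every point of $a_{i+1}$ is at distance at least $0.9\rho h_i$ from $m$. If $a_{i+1}$ is near, its value is at least $(0.405-0.01)\rho^2h_i^2$. If it is far, its value is $\rho^2h_{i+1}^2/4$. Both exceed $V_i(a_i)$.

Suppose $a_i$ is near, with near point $x$, and put $x'=x+h_i\xi$. Then $|x'-m|\le1.1\rho h_i$. So the class of $x'$ is near, and its value satisfies

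$$\psi_{i+1}(x')\le2\rho^2h_i^2.$$

Call the selection of any other class a *deviation*. Each point of such a class is at least $5\rho h_i$ from $x'$, hence at least $3.9\rho h_i$ from $m$. Its value is at least $\min(7,b^2/4)\rho^2h_i^2\ge4\rho^2h_i^2$. A deviation therefore gives

$$V_{i+1}(a_{i+1})\ge\psi_{i+1}(x')+h_0^2. \tag{9}$$

Since $\mathbb E\psi_{i+1}(x')=\psi_i(x)$, the submartingale property follows.

At the end of the episode, $V_\ell(a_\ell)\le\psi_\ell(X)$. Equality holds if $X$ is the near point. If $a_\ell$ is far, then $\psi_\ell(X)\ge0.49\rho^2$. If $a_\ell$ has a different near point, then $|X-m|\ge4\rho$, so $\psi_\ell(X)\ge7\rho^2$ while $V_\ell(a_\ell)\le2\rho^2$.

Condition on the clause, the literal and $a_0$. We have shown that the conditional mean of $Z$ is at least $V_0(a_0)$. This is nonnegative because $\psi_0=\psi\ge0$ on $Q$.

Let $\bar x$ be a point of $h_0\mathbb Z^q$ closest to $m$. Give each block the one assignment that rounding paths of $\bar x$ can read, or an arbitrary assignment if they read none. The result falsifies some clause. Suppose this clause is drawn. There are three possibilities.

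- If $a_0$ is far, then $V_0(a_0)\ge h_0^2$.
- If its near point is $x\ne\bar x$, then $|x-m|\ge h_0/2$. Hence $V_0(a_0)=\psi(x)\ge3h_0^2/16$.
- If its near point is $\bar x$, then (9) shows that
$$V_i(a_i)+h_0^2\,\mathbf 1\{\text{no deviation up to level }i\}$$
is a submartingale. It starts at a value of at least $h_0^2$. Without a deviation, the classes follow a rounding path of $\bar x$, so the literal fails. The final value is therefore at most $Z$.

In each case the conditional mean of $Z$ is at least $h_0^2/6$. This clause has probability $1/M$, and the other clauses contribute nonnegative amounts to (8). ∎

### D. Lower Bound on Running Time

The strong exponential time hypothesis (SETH) [20] asserts that for every $\eta>0$ there is a clause width $\omega$ for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. Our main result shows that it makes the exponent in Theorem 1 optimal for each individual objective.

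**Theorem 3.** Suppose $q\ge1$ and $q(x_0)=q$ at an interior point $x_0$ of $\mathcal K$. Under SETH, for no $\alpha<q/2$ can an algorithm find an $\varepsilon$-optimal policy on every $\mathcal K$-instance in time

$$\varepsilon^{-\alpha}\operatorname{poly}\bigl(N,\log(1/\varepsilon)\bigr).$$

*Proof.* Choose rational coordinates $(u,v,z)$ with $u\in\mathbb R^q$, and rational $u_0,v_0,c$, so that $f=f_c(\cdot,v_0)$ satisfies

$$1.9I\preceq\nabla^2f(u_0)\preceq2.1I$$

and $(u_0,v_0,f(u_0))$ is interior to $\mathcal K$. This is possible because $q(x_0)=q$ and the conditions are open.

Take a formula of fixed width $\omega$ with $n$ variables and $M=O(n^\omega)$ distinct clauses. We may assume $n$ is large. Put $\ell=\lceil n/(q\beta)\rceil$. Let $\delta$ be the largest power of two with $\delta^{D-1}\le h_0^3$.

*Fitting the level set.* Taylor's theorem gives an affine function $l$ and a polynomial $\varphi$ with terms of degrees $2,\dots,D$ such that

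$$f(u_0+\delta x)=l(x)+\delta^2\varphi(x)+O(\delta^{D+1})\quad\text{on }Q. \tag{10}$$

The Taylor coefficients of $f$ are fixed algebraic numbers. We round them to accuracy $\delta^{D+1}$ in polynomial time, which makes $l$ and $\varphi$ rational and preserves (10). The coefficients of $\varphi$ of degree at least three are $O(\delta)$. Hence $\varphi$ is nearly quadratic on $Q$ for large $n$.

Build the MDP of Lemma 3 and define the affine map

$$\Psi(m,y)=\bigl(u_0+\delta m,\ v_0,\ l(m)+\delta^2y\bigr).$$

Replace each one-step reward $\zeta$ by $\Psi(H\zeta)$. The long-run average reward becomes $J=\Psi(m,y)$. All rewards lie within $O(\delta H)=o(1)$ of $(u_0,v_0,f(u_0))$, so their convex hull is contained in $\mathcal K$.

*Making the chain ergodic.* At every step, restart from a uniformly random state with probability $\kappa=\delta^{D+1}/H$. To bound the effect, fix a stationary policy. Let $P$ be its original transition matrix and $E$ the uniform transition matrix. Summing centered rewards to the end of the episode gives a function $\phi=O(H)$ with $r_\pi-J=(I-P)\phi$. If $\mu$ is the new stationary distribution, the new average $J'$ satisfies

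$$J'-J=\mu(I-P)\phi=\kappa\,\mu(E-P)\phi=O(\delta^{D+1}).$$

*The gap.* Set

$$\Delta=\frac{\delta^2h_0^2}{6LM}.$$

Since $h_0$ is exponentially small in $n$, we have $\delta^{D+1}\le\delta^2h_0^3=o(\Delta)$. Lemma 3, together with (1) and (10), now yields

$$\begin{aligned}\text{satisfiable}&\ \Longrightarrow\ F^*\ge c-o(\Delta),\\ \text{unsatisfiable}&\ \Longrightarrow\ F^*\le c-\Delta+o(\Delta).\end{aligned} \tag{11}$$

Evaluating a policy that is $\varepsilon$-optimal for $\varepsilon=\Delta/4$ therefore decides satisfiability. The restarts make $J$ an $O(1/\kappa)$-Lipschitz function of the policy in total variation. So polynomially many bits of the policy suffice, and the evaluation takes polynomial time.

Finally, $N=\operatorname{poly}(n)$ and $1/h_0=b^\ell$. It follows that

$$\log_2\frac1\varepsilon\le\frac{2n}{q}\Bigl(1+\frac3{D-1}\Bigr)\Bigl(1+\frac{\log_2(2G)}{\beta}\Bigr)+O(\log n).$$

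Given $0\le\alpha<q/2$, choose first $D$ and then $\beta$ large enough that $\varepsilon^{-\alpha}\le2^{(1-2\eta)n}\operatorname{poly}(n)$ for some $\eta>0$. This $\eta$ does not depend on $\omega$, contradicting SETH. ∎

The same proof covers randomized algorithms under the randomized form of SETH. It also shows why we follow the level set to arbitrarily high order: the factor $1+3/(D-1)$ tends to one only as $D\to\infty$.

### E. Hidden Quasiconcavity Is Necessary

The *threshold problem* asks whether $F^*\ge c$, given a $\mathcal K$-instance and a rational $c$. The following dichotomy needs neither SETH nor regularity.

**Theorem 4.** If $F$ is quasiconcave, the threshold problem is solvable in polynomial time for every compact $\mathcal K$. Otherwise $F$ has points of positive defect, and the problem is NP-complete for every $\mathcal K$ with such a point in its interior.

*Proof.* By Carathéodory's theorem, $F^*$ is the maximum of $F$ on the convex hull of $k+1$ vertices of $\mathcal P$. These vertices have polynomial bit size. Guessing the corresponding deterministic policies and testing a fixed first-order formula proves membership in NP.

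Quantifier elimination also shows that $F^*$ is a root of a nonzero integer polynomial of bounded degree and polynomial bit size. Thus either $F^*=c$, or $\log(1/|F^*-c|)$ is polynomially bounded in the input size. If $F$ is quasiconcave, then $q=0$ and all points are regular. Theorem 1 reaches the required precision in polynomial time.

Otherwise, carry out the reduction of Theorem 3 along one positive direction, with $\omega=3$, $D=2$ and $\beta=1$. By (11), the formula is satisfiable exactly when $F^*\ge c-\Delta/2$. ∎

## V. Consequences for Performance Ratios

Write $\varrho$ for the one-period return in excess of the target, and $\varrho^\pm=\max(\pm\varrho,0)$. Table I lists the resulting exponents, each on the natural domain of its objective.

**Table I: Optimal exponent of $1/\varepsilon$**

| Objective | Rewards averaged | $F$ | Exponent $q/2$ | Threshold problem |
|---|---|---|---|---|
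| Omega | $\varrho^+,\varrho^-$ | $x_1/x_2$ | $0$ | polynomial |
| Sharpe | $\varrho,\varrho^2$ | $x_1/\sqrt{x_2-x_1^2}$ | $1/2$ | NP-complete |
| Sortino | $\varrho,(\varrho^-)^2$ | $x_1/\sqrt{x_2}$ | $1/2$ | NP-complete |
| Sum of $d\ge2$ Omega ratios | $\varrho_i^+,\varrho_i^-$ | $\sum_ix_{2i-1}/x_{2i}$ | $(d-1)/2$ | NP-complete |

The level sets of the Omega ratio are straight, so its defect is zero. At a positive level, the superlevel sets of the Sharpe and Sortino ratios are locally regions below a parabola. Their defect is therefore one. In all three cases $k=2$, so every point is regular.

For the sum, use the independent linear forms $\mu_i=\mathrm d(x_{2i-1}/x_{2i})$ and $\nu_i=-\mathrm dx_{2i}/x_{2i}$. The Hessian is $2\sum_i\mu_i\nu_i$, and the tangent hyperplane is $\sum_i\mu_i=0$. On that hyperplane the Hessian equals $2\sum_{i<d}\mu_i(\nu_i-\nu_d)$. Hence $q(x)=d-1$ everywhere, and again every point is regular.

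The lower bounds of Theorems 3 and 4 hold even when the rewards must come from actual returns as in Table I. Choose $x_0$ with positive coordinates. It lies in the interior of the convex hull of the reward vectors of finitely many rational returns. For large $n$, so does every reward in the reduction. Draw a return with the prescribed mean reward vector, record it in the next state, and pay it there. Marginalizing occupancy measures over the recorded return shows that $\mathcal P$ is unchanged.

Theorem 3 also limits learning algorithms. Under randomized SETH, no policy gradient or actor-critic method with polynomial-time iterations can guarantee error $\operatorname{poly}(N)\,t^{-a}$ after $t$ iterations for any $a>2/q$. For a sum of six or more Omega ratios, this excludes even the rate $t^{-1/2}$.

Finally, every $\mathcal P$ is the linear image of an explicit polytope, and our algorithm needs only linear optimization over it. The same exponents therefore hold for static sum-of-ratios programs. Applied to $F(u,z)=|u|^2-z$, Theorem 3 shows that the exponent in Vavasis's algorithm [11] is optimal under SETH.

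## VI. Conclusion

For objectives satisfying Assumption 1, hidden quasiconcavity separates polynomial-time problems from NP-complete ones. Beyond that boundary, each direction of wrong curvature costs a factor $\varepsilon^{-1/2}$.

The dichotomy and both lower bounds hold for every such objective. We have not proved the matching upper bound for optima near irregular points, which can exist only when $0<q<k-1$. There we place the exponent between $q/2$ and $(k-1)/2$. Our hard instances also have rarely visited states, and it remains open whether a polynomial lower bound on all stationary probabilities makes the problem easier.
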